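# The Horizon Dependence of Efficient Off-Policy Policy Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Kallus and Uehara (2020a) derived the efficiency bound for estimating a policy gradient from $n$ off-policy trajectories of a time-varying Markov decision process with horizon $H$. They showed that it is $O(H^4/n)$ and gave an estimator attaining it. We determine its worst-case order in terms of $H$ and the number $S$ of states per period, which may be latent. For fixed $S$ the order is $H^2(\log H)^{2S-4}/n$, so the gradient costs only logarithmic factors more than the policy value. For $(\log H)^{5/2}\le S\le\sqrt H$ it is $S^{2/3}H^{8/3}/n$, and for larger or infinite $S$ it is $H^3/n$. The exponent of $H$ changes from $2$ to $8/3$ as $S$ passes the scale $\log H$. The upper bounds allow continuous observations and actions and are free of the dimension of the policy parameter. The lower bounds apply to all estimators in finite samples.

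## 1 Introduction

When new trajectories cannot be collected, a policy gradient has to be estimated from logged ones. How the estimation error grows with the horizon then decides which problems are within reach. Importance sampling has exponentially growing error. Kallus and Uehara (2020a), henceforth KU, used the Markov property to reduce the mean-squared error (MSE) to $O(H^4/n)$. For the policy value the corresponding order is $H^2/n$ (Kallus and Uehara, 2020b; Yin and Wang, 2020). We ask how much of this gap is a real cost of differentiation.

We work in the model of KU. A Markov decision process (MDP) has states $s_t$, actions $a_t$ and rewards $r_t$ for $t=0,\dots,H$. It is specified by an initial law $p_0$ and kernels $p_t(r_t\mid s_t,a_t)$ and $p_t(s_{t+1}\mid s_t,a_t)$, which may change with $t$. For policies $\pi^\theta_t(a_t\mid s_t)$ with $\theta\in\mathbb R^D$, let
$$J(\theta)=\mathbb E_\theta\Big[\sum_{t=0}^Hr_t\Big],\qquad Z(\theta)=\nabla_\theta J(\theta).$$
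The task is to estimate $Z(\theta)$ at a given $\theta$ from $n$ independent trajectories of a behavior policy $\pi^b$.

The answer depends on how much information a transition can carry. We say that an MDP has **width at most $S$** if each transition kernel factors through $S$ latent values:
$$p_t(ds'\mid s,a)=\sum_{z=1}^S\phi_t(z\mid s,a)\,\psi_{t+1}(ds'\mid z),\tag{1}$$
where $\phi_t$ and $\psi_{t+1}$ are probability kernels. An MDP with at most $S$ states per period has width at most $S$. We write $S=\infty$ when there is no restriction.

**Table 1.** Worst-case asymptotic MSE times $n$, omitting the coverage, reward and score constants.

| Source | Class | Order |
|---|---|---|
| KU | any width | $O(H^4)$ |
| Ni et al. (2022) | $d$ linear features | $O(H^4\min\{d,H\})$ |
| On-policy bounds with KU's change of measure | any width | $O(H^3)$ |
| This paper | fixed $S\ge2$ | $\Theta(H^2(\log H)^{2S-4})$ |
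| This paper | $S=o(\log H)$ | $H^{2+o(1)}$ |
| This paper | $(\log H)^{5/2}\le S\le\sqrt H$ | $\Theta(S^{2/3}H^{8/3})$ |
| This paper | $\sqrt H\le S\le\infty$ | $\Theta(H^3)$ |

The paper makes two contributions.

- **(Section 2)** We replace the $O(H^4)$ estimate in KU's Theorem 2 by the matching upper and lower bounds in Table 1. Our upper bounds control the trace of the efficient covariance matrix, where theirs controls the operator norm.
- **(Section 3)** We deduce that KU's estimator achieves these orders without knowing the width. We also show that no estimator improves on them, for any sample size above the coverage constant.

### 1.1 Notation and definitions

Let $g_t=\nabla_\theta\log\pi_t^\theta(a_t\mid s_t)$ be the score, so that $\mathbb E_\theta[g_t\mid s_t]=0$, and let $W_t=\sum_{k<t}g_k$. Let $q_t$ and $v_t$ be the action-value and value functions of $\pi^\theta$, with $v_{H+1}=0$. Let $\mu_t$ be the density of the law of $(s_t,a_t)$ under $\pi^\theta$ with respect to its law under $\pi^b$. By KU's Theorems 9 and 10, the $\theta$-gradients of these functions are
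$$d^\mu_t=\mu_t\,\mathbb E_\theta[W_{t+1}\mid s_t,a_t],\quad d^q_t=\mathbb E_\theta\Big[\sum_{k>t}g_kq_k\,\Big|\,s_t,a_t\Big],\quad d^v_t=\mathbb E_\theta\Big[\sum_{k\ge t}g_kq_k\,\Big|\,s_t\Big].\tag{2}$$
The symbols $\lesssim$ and $\asymp$ hide universal constants, and logarithms are natural.

**Assumptions.** All spaces are standard Borel. As in KU, at the given $\theta$ the ratios $\pi_t^\theta/\pi_t^b$ are bounded, and
$$0\le r_t\le R,\qquad\|g_t\|_2\le G,\qquad\mu_t\le C_2.\tag{3}$$
Throughout, $H\ge4$, $S\ge2$ and $C_2\ge1$.

### 1.2 Related literature

#### 1.2.1 Policy gradient estimation

KU is the closest work, and we use its influence function and its estimator. Huang and Jiang (2020) give on-policy Cramér–Rao bounds for finite MDPs. Xu et al. (2021) carry doubly robust gradient estimation to discounted problems. Ni et al. (2022) prove efficiency and finite-sample guarantees for a fitted estimator under linear Bellman completeness. Their coverage coefficient is of $\chi^2$ type and can be smaller than $C_2$, but their worst-case bounds are still of order at least $H^4$.

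Cubic dependence on the effective horizon is known for on-policy Monte Carlo gradients (Papini et al., 2022). That calculation and KU's change of measure give $O(C_2H^3)$, so we do not regard this particular upper bound as new.

#### 1.2.2 Other literature

**The coin problem.** A finite MDP driven by random binary actions is a read-once branching program. The sensitivity of such programs to the bias of their input was studied by Brody and Verbin (2010) and Steinberger (2013). For constant width $S$ and length $H$, the first-level Fourier weight is at most $O(\log H)^{S-2}$ (Steinke et al., 2017). Nested AND–OR formulas such as those of Amano (2009) match this order. Braverman et al. (2021) found that bias $H^{-1/3}$ is the threshold between logarithmic and polynomial width. The exponents $S-2$ and $1/3$ originate in these papers, and our hard instances draw on their recursive constructions. We prove the versions we need directly.

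In our setting these results concern the size of the gradient. The efficiency bound measures something else, namely the sensitivity of the gradient to all the unknown kernels together. Lemmas 9 and 11 supply the additional estimates this requires.

**Martingales.** The maximal variation of a bounded martingale, without a restriction on its support, goes back to Mertens and Zamir (1977). Our construction for large width uses the potential-function method of Chacon and Walsh (1976).

## 2 The Order of the Efficiency Bound

Put $\delta_t=r_t+v_{t+1}-q_t$ and $\delta'_t=d^v_{t+1}-d^q_t$, and define
$$\xi=d^v_0+\sum_{t=0}^H\big(d^\mu_t\delta_t+\mu_t\delta'_t\big).\tag{4}$$
The covariance $\operatorname{var}[\xi]$ is taken under $\pi^b$. We first recall what is known.

**Theorem 1** (KU, Theorems 1, 2 and 7). *The function $\xi$ is the efficient influence function of $Z(\theta)$ in the nonparametric MDP model. For every regular estimator, the limit law of $\sqrt n(\hat Z-Z(\theta))$ therefore has second-moment matrix at least $\operatorname{var}[\xi]$.*

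*Let EOPPG be KU's cross-fitted average of (4). Suppose that its estimates of $\mu_t,d^\mu_t,q_t,d^q_t$ are bounded as in their Assumption 1, with $L^2$ errors $o_p(n^{-\alpha_1}),\dots,o_p(n^{-\alpha_4})$ respectively. If all $\alpha_i>0$ and $\min(\alpha_1,\alpha_2)+\min(\alpha_3,\alpha_4)\ge1/2$, then the limit law for EOPPG is $\mathcal N(0,\operatorname{var}[\xi])$.*

KU also show that $\|\operatorname{var}[\xi]\|_{\rm op}=O(C_2H^4)$ for fixed $R$ and $G$. To state the sharp order, define
$$\Phi(S,H)=\sup\frac{\operatorname{tr}\operatorname{var}[\xi]}{C_2R^2G^2H^2}.$$
The supremum is over all dimensions $D$, all MDPs of width at most $S$ and all policies satisfying (3), for given $C_2,R,G$. Since $C_2R^2H^2$ is the worst-case order for the policy value, $\Phi$ measures the extra cost of the gradient. Our main result is the following.

**Theorem 2** (Order of the efficiency bound). *There are universal constants $c,C>0$ such that the following hold.*

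*(a) For every finite $S$,*
$$c^S\Big(1+\frac{\log H}{S}\Big)^{2S-4}\le\Phi(S,H)\le C^S\Big(1+\frac{\log H}{S}\Big)^{2S-4}.$$

*(b) For every $S\le\infty$,*
$$\Phi(S,H)\le C\min\{H,(SH)^{2/3}\}.$$
*If $S\ge32\log H$, then also*
$$\Phi(S,H)\ge c\,\exp\!\big(-C(\log H)^{5/3}S^{-2/3}\big)\min\{H,(SH)^{2/3}\}.$$

*The lower bounds hold already with $D=1$, two actions and at most $S$ states per period.*

**Corollary 3** (Regimes).

1. *For fixed $S$, $\Phi$ has order $(\log H)^{2S-4}$, with constants depending only on $S$.*
2. *If $S=o(\log H)$, then $\Phi=H^{o(1)}$.*
3. *If $S/\log H\to\infty$, then $\Phi=H^{o(1)}\min\{H,(SH)^{2/3}\}$.*
4. *If $S\ge\min\{(\log H)^{5/2},\sqrt H\}$, then $\Phi\asymp\min\{H,(SH)^{2/3}\}$.*

Thus the order $H^4$ never occurs. Even $H^3$ requires width at least of order $\sqrt H$.

The main difficulty in the upper bounds is the term $d^\mu_t\delta_t$ in (4). Let $\ell_t$ be the score of the marginal law of the latent state at time $t$, and let $\sigma_t^2$ be the conditional variance of $\delta_t$ given that state. We have to bound $\sum_t\mathbb E_\theta[\sigma_t^2\ell_t^2]$. A bound on gradients controls the Fisher information $\mathbb E_\theta\ell_t^2$ at each time. However, the noise may sit on rare states with large scores, and adding the one-time bounds loses a factor of $H$.

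For (b), we avoid this loss with a maximal inequality for $\ell_t$. This process is not a martingale, and the proof uses a last-exit time. For (a), we use the value function to cut the trajectory into pieces, each of which avoids one latent state per period. This gives the exact exponent $2S-4$.

## 3 Optimal Policy Gradient Estimation

### 3.1 Upper and lower bounds on the error

Theorems 1 and 2 together improve the guarantee for EOPPG.

**Corollary 4** (Attainment). *Suppose that the MDP has width at most $S$ and that the nuisance conditions of Theorem 1 hold. Then $\sqrt n(\hat Z^{\rm EOPPG}-Z(\theta))$ converges in law to a centered Gaussian vector $\zeta$ with*
$$\mathbb E\|\zeta\|_2^2\lesssim C_2R^2G^2H^2\min\Big\{H,\ (SH)^{2/3},\ C^S\Big(1+\frac{\log H}S\Big)^{2S-4}\Big\}.$$

For $S=\infty$ the minimum is read as $H$. The estimator uses neither $S$ nor the factorization (1). The next result shows that knowing them, knowing $\pi^b$, or giving up regularity cannot improve the order.

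**Theorem 5** (Finite-sample lower bound). *Let $\Phi_-$ be either lower bound in Theorem 2, and let $n\ge C_2$. There are two MDPs satisfying (3), with common policies, $D=1$, two actions and at most $S$ states per period, such that every estimator satisfies*
$$\mathbb E\big(\hat Z-Z(\theta)\big)^2\gtrsim C_2R^2G^2H^2\,\Phi_-/n$$
*on at least one of them.*

### 3.2 Special cases

**Example 1** (Finite MDPs). With finite states and actions, the nuisances of the empirical model, clipped to their bounds, converge at rate $n^{-1/2}$. Corollary 4 then needs no further condition. The worst-case asymptotic MSE has order $H^2/n$ with two states, $H^2\log^2H/n$ with three, and $H^2\log^4H/n$ with four. The number of actions plays no role.

**Example 2** (Rich observations). Block MDPs and the latent-variable MDPs of Agarwal et al. (2020) satisfy (1), with $S$ the number of latent values. The nonparametric efficiency bound at such an MDP is thus controlled by $S$, even when the observed states are continuous.

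**Example 3** (On-policy data). KU note that when $\pi^b=\pi^\theta$, an estimator that ignores the Markov property avoids exponential error and may be preferable. It can nevertheless lose a factor of order $H$. Take the MDP in the proof of Lemma 12 with $C_2=1$, $\eta=0$ and any two-state program of length $T=\lfloor H/2\rfloor$. The non-Markov efficient influence function (KU, Theorem 3) reduces to $W_T\delta_T$, whose variance is $G^2R^2T(H-T)^2/4\asymp G^2R^2H^3$. By Theorem 2(a), $\operatorname{var}[\xi]\lesssim G^2R^2H^2$.

## 4 Conclusions

The worst-case cost of estimating a policy gradient, relative to a policy value, is polylogarithmic in $H$ at fixed width. It is $(SH)^{2/3}$ at intermediate width and $H$ at large width.

Some questions remain. For growing $S$ below $(\log H)^{5/2}$, our bounds do not match up to universal constants, and they do not identify the exponent of $H$ when $S$ is a constant multiple of $\log H$. Attainment is asymptotic in $n$, as in KU. Finally, our hard instances use kernels that change with time, so the lower bounds say nothing about time-homogeneous models.

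## Appendix A Proofs

### A.1 Reduction to the latent chain

We use the following standard form of the Carleson embedding inequality.

**Lemma 6.** *Let $w_i,X_i\ge0$ be finite sequences adapted to $(\mathcal F_i)$, with $\mathbb E[\sum_{j\ge i}w_j\mid\mathcal F_i]\le\kappa$ for all $i$. Then $\mathbb E\sum_iw_iX_i\le\kappa\,\mathbb E\max_iX_i$.*

*Proof.* Conditioning at the first index with $X_i>x$ gives $\mathbb E\sum_iw_i1\{X_i>x\}\le\kappa\,\mathbb P(\max_iX_i>x)$. Integrate over $x>0$. ∎

**One score and one reward.** Formulas (2) and (4) define $\xi$ for any bounded functions $g_t(s,a)$ with $\mathbb E_\theta[g_t\mid s_t]=0$. The result is linear in $g$ and linear in the rewards. Suppose we show that $\operatorname{var}[\xi]\le C_2K$ in the following *normalized case*: $g$ is scalar, $|g_t|\le1$, and the only nonzero reward is $r_N\in[0,1]$ for some $N\le H$. Minkowski's inequality then gives the bound $C_2KR^2(H+1)^2$ for general rewards.

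To pass to vector scores we use the little Grothendieck theorem (Pisier, 2012, Section 5). It states that a bounded linear map $\mathcal O$ from a space $C(\Omega)$, such as the bounded measurable functions on a measurable space, into a Hilbert space satisfies
$$\sum_i\|\mathcal Of_i\|^2\le\frac\pi2\|\mathcal O\|^2\Big\|\sum_if_i^2\Big\|_\infty.$$
Let $\mathcal O$ send a function $f$ of $(t,s,a)$ to the centered $\xi$ formed from the score $f_t-\mathbb E_\theta[f_t\mid s_t]$. Then $\|\mathcal O\|^2\le4C_2KR^2(H+1)^2$. Taking the $f_i$ to be the coordinates of $g$ gives $\Phi\lesssim K$. It therefore suffices to treat the normalized case.

**The latent chain.** Until Section A.4, $\mathbb E$ and $\mathbb P$ refer to the target policy. Using (1), generate the variables in the order $z_0,s_0,a_0,r_0,z_1,s_1,\dots$, with $z_0$ constant. For finite $S$, discard latent values of probability zero. For $S=\infty$, take $z_t=s_t$ for $t\ge1$.

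Let $\mathcal G_t$ be generated by all variables up to and including $z_t$. Given $z_t$, the later variables are independent of $\mathcal G_t$. Moreover, $g_t$ is $\mathcal G_{t+1}$-measurable and $\mathbb E[g_t\mid\mathcal G_t]=0$. For $t\le N$ define the following functions of $z_t$:
$$\ell_t=\mathbb E[W_t\mid z_t],\qquad m_t=\mathbb E[r_N\mid z_t],\qquad\sigma_t^2=\mathbb E[\delta_t^2\mid z_t].$$
Write $P_t(z)=\mathbb P(z_t=z)$. Let $\omega_t=\sup m_t-\inf m_t$ for $t\le N$, and let $\omega_t=1$ for $t>N$.

For $t\le t'\le N$, the variables $\delta_t,\dots,\delta_{t'}$ are increments of the Doob martingale of $r_N$ over disjoint stretches. These stretches lie after $z_t$, and before $z_{t'+2}$ when $t'+2\le N$. Orthogonality of increments gives
$$\mathbb E\Big[\sum_{k=t}^{t'}\sigma_k^2\,\Big|\,\mathcal G_t\Big]\le\omega_{t'+2}^2\le1.\tag{5}$$

Two quantities control the variance:
$$I=\sum_{t\le N}\mathbb E[\sigma_t^2\ell_t^2],\qquad L=\sup\ \mathbb E\Big[\sum_{t=t_0}^{t_1-1}|Y_{t+1}-Y_t|\,\Big|\,z_{t_0}=z\Big].$$
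The supremum is over $t_0\le t_1\le N$, states $z$, and martingales $Y_t=\mathbb E[f(z_{t_1})\mid z_t]$ with $0\le f\le1$.

**Lemma 7.** *In the normalized case, $\operatorname{var}[\xi]\le3C_2\{I+1+2(L+2)^2\}$.*

*Proof.* The terms of (4) are uncorrelated under $\pi^b$. By (2), $d_t^\mu=\mu_t(\bar\ell_t+g_t)$, where $\bar\ell_t=\mathbb E[\ell_t\mid s_t,a_t]$. Use one factor $\mu_t$ to change measure and bound the other by $C_2$. This gives
$$\operatorname{var}[\xi]\le3C_2\Big\{\sum_t\mathbb E[\bar\ell_t^2\delta_t^2]+\sum_t\mathbb E\delta_t^2+\operatorname{var}(d_0^v)+\sum_t\mathbb E(\delta_t')^2\Big\}.$$
Given $(s_t,a_t)$, the variable $\delta_t$ is independent of $z_t$. Jensen's inequality therefore bounds the first sum by $I$. The second sum is at most $1$ by (5).

Put $\gamma_k=\mathbb E[g_kq_k\mid s_k]$. By (2), $d^v_0-\mathbb Ed_0^v$ and the $\delta'_t$ are disjoint increments of the Doob martingale of $\sum_{k\le N}\gamma_k$. Hence the last two terms total at most $\mathbb E(\sum_k|\gamma_k|)^2$.

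We have $|\gamma_k|\le1$, and $\gamma_k=\mathbb E[g_k(m_{k+1}-m_k)\mid z_k,s_k]$ for $k<N$. It follows that both $\mathbb E\sum_j|\gamma_j|$ and $\mathbb E[\sum_{j\ge k}|\gamma_j|\mid\mathcal G_{k+1}]$ are at most $L+2$. Thus
$$\mathbb E\Big(\sum_k|\gamma_k|\Big)^2\le2\sum_k\mathbb E\Big[|\gamma_k|\sum_{j\ge k}|\gamma_j|\Big]\le2(L+2)^2.\qquad∎$$

### A.2 The upper bound in Theorem 2(b)

**Lemma 8.** *Let $S<\infty$, and let $Y_t=y_t(z_t)$, $0\le t\le N$, be a supermartingale in $[0,1]$. Put $\Delta_t=Y_{t+1}-\mathbb E[Y_{t+1}\mid z_t]$. Then $\sum_{t<N}\mathbb E|\Delta_t|\le(4SNY_0^2)^{1/3}$.*

*Proof.* Let $c_t=Y_t-\mathbb E[Y_{t+1}\mid z_t]\ge0$, so that $\sum_t\mathbb Ec_t=Y_0-\mathbb EY_N$. Let $e_t(z)=\mathbb E[|\Delta_t|\mid z_t=z]$. Summing the inequalities $\mathbb EY_{t+1}^2\ge\mathbb EY_t^2-2\mathbb Ec_t+\mathbb E\Delta_t^2$ gives
$$\sum_{t,z}P_t(z)e_t(z)^2\le2Y_0.$$

Next take an independent copy $(z'_t,Y'_t)$ of the chain and condition on $(z_t,z'_t)$. By Jensen's inequality, the conditional mean of $|Y_{t+1}-Y'_{t+1}|$ is at least $|Y_t-Y'_t|-c_t-c'_t$. When $z_t=z'_t=z$, it equals the conditional mean of $|\Delta_t-\Delta_t'|$, which is at least $e_t(z)$. Therefore
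$$\mathbb E|Y_{t+1}-Y'_{t+1}|\ge\mathbb E|Y_t-Y'_t|-2\mathbb Ec_t+\sum_zP_t(z)^2e_t(z).$$
Since $\mathbb E|Y_N-Y_N'|\le2\mathbb EY_N$, summing gives $\sum_{t,z}P_t(z)^2e_t(z)\le2Y_0$.

Finally, write $Pe=1^{1/3}(Pe^2)^{1/3}(P^2e)^{1/3}$ and apply Hölder's inequality over the at most $SN$ pairs $(t,z)$. ∎

**Lemma 9** (Maximal inequality for marginal scores). *For $x>0$, we have $\mathbb P(\max_{t\le N}|\ell_t|>x)\le8SN/x^3$.*

*Proof.* Let $\rho$ be the last time $t\le N$ with $\ell_t>x$, and put $\rho=0$ if there is none. Let
$$Y_t=\mathbb P(\ell_k>x\text{ for some }k\in[t,N]\mid z_t).$$
This is a supermartingale in $[0,1]$. Since $\ell_0=0$, we have $Y_0=\mathbb P(\rho\ge1)$.

For $t\ge1$, the event $\{\rho=t\}$ depends only on $z_t,\dots,z_N$. The Markov property therefore gives $\mathbb E[\ell_t1\{\rho=t\}]=\mathbb E[W_t1\{\rho=t\}]$. Hence
$$xY_0\le\sum_{t\ge1}\mathbb E[W_t1\{\rho=t\}]=\sum_{k<N}\mathbb E[g_k1\{\rho>k\}]=\sum_{k<N}\mathbb E[g_kY_{k+1}]=\sum_{k<N}\mathbb E[g_k\Delta_k].$$
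By Lemma 8 the right side is at most $(4SNY_0^2)^{1/3}$, so $Y_0\le4SN/x^3$. The same argument applies to $-g$. ∎

*Proof of the upper bound in (b).* For any $S$, Cauchy–Schwarz and orthogonality give $L\le\sqrt N$. Jensen's inequality, Lemma 6 with (5), and Doob's inequality give
$$I\le\mathbb E\sum_t\sigma_t^2W_t^2\le\mathbb E\max_{t\le N}W_t^2\le4N.$$

For finite $S$, apply Lemma 8 to the chain started from an arbitrary time and state. This gives $L\le(4SN)^{1/3}$. Lemmas 6 and 9 give
$$I\le\mathbb E\max_t\ell_t^2\le\int_0^\infty2x\min\{1,8SN/x^3\}\,dx=12(SN)^{2/3}.$$
Lemma 7 completes the proof. ∎

### A.3 The upper bound in Theorem 2(a)

Fix $p'=4+(\log H)/S$ and its conjugate exponent $p\le4/3$. Put
$$A_k=(126p')^k,\qquad\Lambda=21A_{S-2}H^{3/p'}.$$
Since $H^{1/p'}\le e^S$, there is a universal $C$ with
$$S\Lambda^2\le C^S\big(1+(\log H)/S\big)^{2S-4}.\tag{6}$$
We will show that $L\lesssim\Lambda$ and $I\lesssim S\Lambda^2$.

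A *window* consists of a starting time $t_0$ and state, an end time $t_1>t_0$, and sets $\mathcal L_t$ of *live* states for $t_0<t<t_1$. It has *size at most $k$* if every $|\mathcal L_t|\le k$. Run the latent chain from the given start. Let $\tau$ be the first $t\in(t_0,t_1)$ with $z_t\notin\mathcal L_t$, or $t_1$ if there is none.

A *window martingale* has the form $M_t=\mathbb E[f(\tau,z_\tau)\mid\mathcal G_t]$. On $\{\tau>t\}$ it is a function of $(t,z_t)$. Write
$$\mathcal V(M)=\mathbb E\sum_{t_0\le t<\tau}|M_{t+1}-M_t|,\qquad\bar\tau=\mathbb E[\tau-t_0].$$

We will repeatedly cut $[t_0,\tau]$ at stopping times $t_0=\tau_0\le\tau_1\le\cdots$. Suppose that, given $\mathcal G_{\tau_i}$, the expected variation on the $i$th piece is at most
$$A\,\mathbb E[\tau_{i+1}-\tau_i\mid\mathcal G_{\tau_i}]^{1/p'}\,\mathbb E[Q_i^p\mid\mathcal G_{\tau_i}]^{1/p}$$
for some $Q_i\ge0$. Hölder's inequality then gives
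$$\mathcal V(M)\le A\,\bar\tau^{1/p'}\Big(\mathbb E\sum_{i:\tau_i<\tau}Q_i^p\Big)^{1/p}.\tag{7}$$

**Lemma 10.** *Let $M$ be a window martingale on a window of size at most $k$.*

*(i) We have $\mathcal V(M)\le A_k\bar\tau^{1/p'}\|M_\tau-M_{t_0}\|_p$.*

*(ii) If $k\ge1$, $f\ge0$ and $\mathbb P(\tau=t_1)\ge1/4$, then $\mathcal V(M)\le21A_{k-1}\bar\tau^{1/p'}\|M_\tau\|_p$.*

*Proof.* When $k=0$ we have $\tau=t_0+1$, so (i) holds. We proceed by induction.

*Part (i) for $k-1$ implies (ii) for $k$.* First consider a window martingale $X$ with $X_{t_0}>0$ whose terminal function is at most $\beta$ everywhere and is nonpositive at times before $t_1$. Let $b_{t_0}=X_{t_0}$. For $t_0<t<t_1$, let $b_t$ be the largest value of $X_t$ on a live state. If $t+1<t_1$, then $b_t$ is an average of live values at time $t+1$ and nonpositive exit values. By induction on $t$, the live sets are nonempty and $0<b_t\le b_{t+1}\le\beta$.

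Mark one maximizing live state at each time, and cut the path at its visits to marked states before $\tau$. Each piece is a window of size at most $k-1$. The increments of $X$ over all pieces but the last are nonnegative and sum to at most $\beta$. The last has absolute value at most $\beta+X_\tau^-$. Apply (7) with the absolute increments as $Q_i$, and use $\sum Q_i^p\le(\sum Q_i)^p$. We obtain
$$\mathcal V(X)\le A_{k-1}\bar\tau^{1/p'}\big(2\beta+\|X_\tau^-\|_p\big).$$

Now let $M$ be as in (ii). We may assume $M_{t_0}>0$. Put $\beta=5M_{t_0}$ and $U_t=\mathbb P(\tau=t_1\mid\mathcal G_t)$. Both $\beta U$ and $\beta U-M$ satisfy the conditions on $X$, and their difference is $M$. Since $4\beta+\|M_\tau\|_p\le21\|M_\tau\|_p$, part (ii) follows.

*Part (ii) for $k$ implies (i) for $k$.* First let $f\ge0$. Given $\tau_i<\tau$, let $t^{(i)}$ be the least $t$ with $\mathbb P(\tau>t\mid\mathcal G_{\tau_i})\le1/2$, and put $\tau_{i+1}=\tau\wedge t^{(i)}$. This piece is a window of size at most $k$ that reaches its end $t^{(i)}$ with probability above $1/2$. So (ii) applies to it.

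Also, $\mathbb P(\tau_{i+1}<\tau\mid\mathcal G_{\tau_i})\le1/2$. Apply Lemma 6 with $w_i=1\{\tau_i<\tau\}$ and $\kappa=2$, and then Doob's inequality:
$$\mathbb E\sum_{i:\tau_i<\tau}M_{\tau_{i+1}}^p\le\mathbb EM_\tau^p+\mathbb E\sum_{i:\tau_i<\tau}M_{\tau_i}^p\le\mathbb EM_\tau^p+2\,\mathbb E\max_tM_t^p\le3(p')^p\,\mathbb EM_\tau^p.$$
By (7), $\mathcal V(M)\le63p'A_{k-1}\bar\tau^{1/p'}\|M_\tau\|_p$. For general $M$, apply this to the positive and negative parts of $M_\tau-M_{t_0}$. ∎

Now let $u_t(z)=\mathbb E[f_0(z_{N'})\mid z_t=z]$ for $t\le N'\le N$, where $0\le f_0\le1$. Write $\underline u_t$ and $\overline u_t$ for the minimum and maximum of $u_t$. The intervals $[\underline u_t,\overline u_t]$ increase with $t$. For $j\ge0$, the *$j$th phase of $u$* is the interval of times at which $2^{-j-1}<\overline u_t-\underline u_t\le2^{-j}$.

The next lemma uses a phase of one martingale to control every other one.

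**Lemma 11.** *For each phase $[t_0,t_1]$ of $u$ there is an adapted nondecreasing process $K_t\ge0$ with $\|K_{t_1}\|_4\lesssim1$ and the following property. For every $t\in[t_0,t_1]$ and $0\le f\le1$, the martingale $Y_k=\mathbb E[f(z_t)\mid z_k]$ satisfies*
$$\mathbb E\sum_{k=t_0}^{t-1}|Y_{k+1}-Y_k|\le\Lambda H^{-2/p'}\big(\mathbb E[K_tf(z_t)]\big)^{1/p}.$$

*Proof.* Put $\tau_0=t_0$ and suppose $\tau_i<t_1$. If $u_{\tau_i}(z_{\tau_i})$ lies in the lower half of $[\underline u_{\tau_i},\overline u_{\tau_i}]$, let $\tau_{i+1}$ be the first later time $k$ with $u_k(z_k)=\overline u_k$, capped at $t_1$. Otherwise use $\underline u_k$ in place of $\overline u_k$.

In the first case, optional stopping for the nonnegative martingale $u_k(z_k)-\underline u_{t_1}$ gives
$$\mathbb P(\tau_{i+1}<t_1\mid\mathcal G_{\tau_i})\le\frac{u_{\tau_i}(z_{\tau_i})-\underline u_{t_1}}{\overline u_{\tau_i}-\underline u_{t_1}}\le1-\frac{\overline u_{\tau_i}-\underline u_{\tau_i}}{2(\overline u_{t_1}-\underline u_{t_1})}\le\frac34.$$
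The second case is symmetric. Let $K_t=\#\{i:\tau_i<t\}$. Then $\mathbb P(K_{t_1}>i)\le(3/4)^i$, which proves the moment bound.

On $\{\tau_i<t\}$, the piece $[\tau_i,\tau_{i+1}\wedge t]$ is a window of size at most $S-1$. It reaches its end $t$ with probability at least $1/4$. Lemma 10(ii) and (7) bound the expected variation by
$$21A_{S-2}H^{1/p'}\Big(\mathbb E\sum_{i:\tau_i<t}Y^p_{\tau_{i+1}\wedge t}\Big)^{1/p}.$$
Since $Y^p\le Y$, optional stopping bounds the expectation by $\mathbb E[K_tf(z_t)]$. ∎

*Proof of the upper bound in (a).*

**Step 1: variation and Fisher information.** Let $Y_k=\mathbb E[f(z_t)\mid z_k]$, where $0\le f\le1$, and put $P=\mathbb Ef(z_t)$. Take $u=Y$, and let $[t_0,t_1]$ be its $j$th phase. We apply Lemma 11 at time $t_1$ in two ways.

- Applied to $Y_{t_1}$ shifted and rescaled to $[0,1]$, it bounds the expected variation in the phase by $O(\Lambda2^{-j})$.
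- Applied to $Y_{t_1}$ itself, it gives $O(\Lambda P^{9/16})$. Here we use $\mathbb E[K_{t_1}Y_{t_1}]\le\|K_{t_1}\|_4P^{3/4}$ and $1/p\ge3/4$.

The step entering the phase contributes at most $\min\{2^{-j},2P\}$. A step that ends outside all phases contributes zero. Therefore
$$\mathbb E\sum_{k<t}|Y_{k+1}-Y_k|\lesssim\Lambda\sum_{j\ge0}\min\{2^{-j},P^{9/16}\}\le\Lambda\sum_{j\ge0}2^{-j/9}\sqrt P\lesssim\Lambda\sqrt P.$$
The same argument applies from any starting time and state, so $L\lesssim\Lambda$.

For $f=1_{\{z\}}$ we have $P_t(z)\ell_t(z)=\sum_{k<t}\mathbb E[g_k(Y_{k+1}-Y_k)]$. Hence $P_t(z)\ell_t(z)^2\lesssim\Lambda^2$, and
$$\mathbb E\ell_t^2\lesssim S\Lambda^2\qquad(t\le N).\tag{8}$$

**Step 2: the weighted sum.** Now use the phases of $u=m$ on $[0,N]$. Call $t$ *regular* if $t$ and $t+2$ lie in the same phase.

If $t$ is not regular and $\omega_{t+2}>0$, then either $t+2>N$ or $t+2$ is one of the first two times of a phase. So $\omega_{t+2}^2$ sums to at most $2+2\sum_j4^{-j}$ over these times. By (5) and (8), they contribute $O(S\Lambda^2)$ to $I$.

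Let $I_j$ be the contribution of the regular times $t\in[t_0,t_1-2]$ in the $j$th phase. For such $t$ and $Y_k=\mathbb P(z_t=z\mid z_k)$, the Markov property gives
$$P_t(z)\ell_t(z)=\mathbb E[\ell_{t_0}1\{z_t=z\}]+\sum_{k=t_0}^{t-1}\mathbb E[g_k(Y_{k+1}-Y_k)].$$
Apply Lemma 11 together with the inequality $x^{1/p}\le H^{2/p'}(x+H^{-2})$, valid for $x\ge0$. With $X_t=|\ell_{t_0}|+\Lambda K_t$, we get
$$P_t(z)|\ell_t(z)|\le\mathbb E[X_t1\{z_t=z\}]+\Lambda H^{-2}.$$
Multiply by $\sigma_t^2(z)|\ell_t(z)|$, which is at most $4^{-j}H$, and sum over the at most $SH$ pairs $(t,z)$. By Cauchy–Schwarz,
$$I_j\le I_j^{1/2}\Big(\mathbb E\sum_{t=t_0}^{t_1-2}\sigma_t^2X_t^2\Big)^{1/2}+4^{-j}S\Lambda.$$
By (5), Lemma 6 and (8), the expectation is at most $4^{-j}\mathbb EX_{t_1}^2\lesssim4^{-j}S\Lambda^2$. Since $\Lambda\ge1$, it follows that $I_j\lesssim4^{-j}S\Lambda^2$.

Summing over $j$ gives $I\lesssim S\Lambda^2$. Lemma 7 and (6) complete the proof. ∎

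### A.4 The lower bounds

A *program* of length $T$ and width $S$ is a controlled Markov chain with actions $\pm1$, a fixed initial state, at most $S$ states per period, and final state $s_T\in\{0,1\}$. Let the actions be independent with mean $\vartheta$. The *sensitivity* of the program is
$$\Psi=\Big|\tfrac{d}{d\vartheta}\mathbb P_\vartheta(s_T=1)\big|_{\vartheta=0}\Big|=\Big|\mathbb E_0\Big[s_T\sum_{t<T}a_t\Big]\Big|.$$
The one-step program $s_1=1\{a_0=1\}$ has $\Psi=1/2$.

**Lemma 12.** *Suppose that a program of width $S$ and length $T\le H/2$ has sensitivity $\Psi$. Then $\Phi(S,H)\ge\Psi^2/16$. Moreover, the conclusion of Theorem 5 holds with lower bound $C_2R^2G^2H^2\Psi^2/(1024n)$.*

*Proof.* For $|\eta|\le1/8$, define an MDP as follows, and consider the gradient at $\theta=0$.

- For $t<T$, run the program with $\pi_t^\theta(a)=(1+aG\theta)/2$ and $\pi_t^b(a)=1/2$.
- At time $T$, the target plays $+1$ for all $\theta$, and $\pi^b$ plays $+1$ with probability $1/C_2$.
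- The state $s_{T+1}$ is Bernoulli$(1/2+\eta)$ if $(s_T,a_T)=(1,+1)$, and Bernoulli$(1/2)$ otherwise.
- Afterwards the state is frozen and all policies play $+1$. Rewards are $r_t=Rs_t$ for $t>T$ and zero for $t\le T$.

Then $\mu_t=1$ for $t<T$ and $\mu_T=C_21\{a_T=1\}$. Later ratios are conditional expectations of $\mu_T$, so (3) holds.

At $\eta=0$ we have $|\delta_T|=R(H-T)/2\ge RH/4$. By Cauchy–Schwarz, $\mathbb E_0(\mathbb E_0[W_T\mid s_T])^2\ge(\mathbb E_0[W_Ts_T])^2=G^2\Psi^2$. The term $t=T$ in (4) therefore has variance at least $C_2R^2G^2H^2\Psi^2/16$. This proves the first claim.

For the second, compare the MDPs with parameters $\pm\eta$, where $\eta=\frac18\sqrt{C_2/n}$. Their gradients are the two values $\pm\eta R(H-T)G\Psi$. The Kullback–Leibler divergence between the two samples is at most
$$\frac n{C_2}\cdot\frac{4\eta^2}{1/4-\eta^2}<\frac12.$$
By Pinsker's inequality, their total variation distance is at most $1/2$. On one of the two MDPs, any estimator thus errs by at least $\eta R(H-T)G\Psi$ with probability at least $1/4$. ∎

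**Lemma 13.** *For finite $S$ there is a program of width $S$ and length at most $H/2$ with*
$$\Psi\ge e^{-3}\Big(\frac{1+(\log H)/S}{9}\Big)^{S-2}.$$

*Proof.* We use the usual nested AND–OR construction. Put $\lambda=\log(H/2)/(4(S-1))$. Since $\max\{1,\lambda\}\ge(1+(\log H)/S)/9$, the one-step program suffices when $\lambda<1$. Assume $\lambda\ge1$.

Level $0$ is the one-step program. Level $i$ runs $k_i$ copies of level $i-1$ in sequence and outputs $1$ exactly when all of them output $0$. One additional absorbing state records that some copy has output $1$. Level $1$ has width $2$, so level $i\ge1$ has width $i+1$.

Let $\rho_i$ be the probability of output $1$ at level $i$, so that $\rho_i=(1-\rho_{i-1})^{k_i}$. Using the values at $\vartheta=0$, choose $k_i=\lceil\lambda/\rho_{i-1}\rceil$ for $1\le i\le S-2$ and $k_{S-1}=\lceil1/\rho_{S-2}\rceil$. Since $e^{-2x}\le1-x\le e^{-x}$ on $[0,1/2]$, induction gives
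$$e^{-2\lambda-1}\le\rho_i\le e^{-\lambda}\quad(1\le i\le S-2),\qquad\rho_{S-1}\ge e^{-3}.$$
Each $k_i$ is at most $e^{4\lambda}$, so level $S-1$ has length at most $H/2$.

At $\vartheta=0$ we have $\partial_\vartheta\log\rho_0=1$ and $|\partial_\vartheta\log\rho_i|\ge k_i\rho_{i-1}|\partial_\vartheta\log\rho_{i-1}|$. Hence $\Psi\ge e^{-3}\lambda^{S-2}$. ∎

The last construction runs a random walk on a fine grid, but keeps only a small part of the grid resolved at any time.

**Lemma 14.** *Let $k,m\ge1$ and $w\ge4k^3$ be integers. There is a program of width $3w+4mk^3$ and length at most $2\cdot8^mw^2$ with $\Psi\ge2^mw\,e^{-m/k^2}/128$.*

*Proof.* Put $\epsilon=k^{-2}$, $w_j=(2+\epsilon)^jw$, $h_j=\epsilon^2w_j^2$ and $B=w_m$.

**From lines to a program.** Associate with each point $(b,y)$ the line
$$e_{b,y}(x)=2bx-b^2+y=x^2+y-(x-b)^2.$$
Start with the two points $(\pm2B,0)$. At each step we will add finitely many points of $[0,B]\times[0,B^2]$. Let $F_t$ be the maximum of all the lines after $t$ steps, and call $F_t(x)-x^2$ the *skyline*.

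For $|x|\ge2B$, no added line exceeds $F_0(x)=4B|x|-4B^2$. Thus $(F_t+4B^2)/(4B)$ is convex, piecewise linear, and equal to $|x|$ outside $[-2B,2B]$. It therefore equals $\int|x-y|\,Q_t(dy)$ for a probability measure $Q_t$ supported on the kinks of $F_t$. The measure $Q_0$ is the point mass at $0$.

These functions increase with $t$, so the $Q_t$ increase in convex order. Measures in convex order are linked by a mean-preserving kernel (Strassen, 1965). Hence there is a Markov martingale $X_t$ with marginals $Q_t$.

We realize each of its transitions as follows. Draw a uniform variable from $(1/2,1)$ if $a_t=+1$ and from $(0,1/2)$ if $a_t=-1$, and move to that quantile of the kernel. At $\vartheta=0$, the quantity $\mathbb E[a_t(X_{t+1}-X_t)\mid X_t]$ is the mean absolute deviation of the kernel about its median. This is at least $\frac12\mathbb E[|X_{t+1}-X_t|\mid X_t]$.

The mean $\mathbb E|X_{t+1}-X_t|$ is at least the $L^1$ distance between the two distribution functions, which is $(8B)^{-1}\int|F_{t+1}'-F_t'|$. Add a last step that outputs $1$ with probability $1/2+X/(4B)$, where $X$ is the final value of the martingale. The resulting program has
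$$\Psi\ge\frac1{64B^2}\sum_t\int|F'_{t+1}-F'_t|.\tag{9}$$

**The order of the points.** A *level-$j$ box* is a rectangle $[x,x+w_j]\times[y,y+h_j]$. We fill boxes recursively.

- A level-$0$ box takes $\lfloor h_0\rfloor$ steps. Step $i$ adds all points $(b,y+i)$ with $b$ an integer in $[x,x+w]$ and $b\equiv i\pmod2$.
- A level-$j$ box, $j\ge1$, contains eight boxes of level $j-1$. Their left edges are $x$ and $x+(1+\epsilon)w_{j-1}$, and their bottoms are $y+ih_{j-1}$ for $i=0,\dots,3$. Fill them row by row from the bottom. Then add a *lid* in one step: $k^3+1$ equally spaced points on the top edge, including both corners.

The whole construction fills, from the bottom up, the $k^4$ level-$m$ boxes that stack to form $[0,B]\times[0,B^2]$. There are $k^48^m$ level-$0$ boxes, and they take at most $8^mw^2$ steps in total. There are at most $k^48^m/7$ lids. The length bound follows.

**Width.** We have
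$$h_j-4h_{j-1}\ge\tfrac49\epsilon^3w_j^2\ge\big(w_j/(2k^3)\big)^2.$$
For $b=\alpha b_1+(1-\alpha)b_2$ with $0\le\alpha\le1$,
$$\alpha e_{b_1,y}+(1-\alpha)e_{b_2,y}=e_{b,\;y-\alpha(1-\alpha)(b_1-b_2)^2}.$$
Applying this to adjacent lid points shows that the maximum of the lid's lines dominates every line added earlier in that box. Also, among lines with the same $b$, only the highest matters.

At any time, $F_t$ therefore needs only the following values of $b$:

- the two initial values;
- $k^3+1$ values for the lids at level $m$;
- at most $2(k^3+1)$ values for the lids of the children of the current level-$j$ box, for each $2\le j\le m$;
- at most $2(w+1)$ values within the current level-$1$ box.

The total is at most $3w+4mk^3$, and this bounds the number of kinks.

**Sensitivity.** We claim that when we begin a box, the skyline over its horizontal extent is no higher than its bottom. This is clear at level $m$. For a child box, the points added before its parent began satisfy the claim by induction. Points in lower rows are no higher than its bottom. Points in its same-row neighbor are at most $h_{j-1}$ above its bottom, and at horizontal distance at least $\epsilon w_{j-1}=\sqrt{h_{j-1}}$. This proves the claim.

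After step $i$ in a level-$0$ box, the skyline at an integer $b\in[x,x+w]$ is consequently $y+i$ if $b\equiv i\pmod 2$, and $y+i-1$ otherwise. Each step $i\ge2$ thus raises $F$ alternately by $2$ and by $0$ on at least $w$ consecutive integers. It contributes at least $w$ to the sum in (9).

Each level-$0$ box has $\lfloor h_0\rfloor-1\ge h_0/2$ such steps, so the sum in (9) is at least $8^mw^3/2$. Since $B^2\le4^mw^2e^{m/k^2}$, the lemma follows. ∎

*Proof of the lower bounds in Theorem 2, and of Theorem 5.* For (a), combine Lemmas 12 and 13.

For (b), first let $32\log H\le S\le\sqrt H$. Take
$$w=\lfloor S/6\rfloor,\qquad k=\big\lfloor(S/(32\log H))^{1/3}\big\rfloor,$$
and let $m$ be the largest integer with $8^mw^2\le H/4$. Then $1\le m\le\log H$, $4k^3\le S/8\le w$ and $3w+4mk^3\le S$. Moreover,
$$2^mw\ge(Hw/32)^{1/3}\gtrsim(SH)^{1/3},\qquad m/k^2\lesssim(\log H)^{5/3}S^{-2/3}.$$
Lemmas 12 and 14 give both claims.

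Now let $S>\sqrt H$. If $H$ exceeds a universal constant, use the preceding construction with width $\lfloor\sqrt H\rfloor$. Its exponential factor is bounded below, so $\Psi^2\gtrsim H$. For smaller $H$, use the one-step program. ∎

*Proof of Corollary 3.* Item 1 is Theorem 2(a). For item 2, put $x=S/\log H$. Part (a) gives $\log\Phi\le\{x\log C+2x\log(1+1/x)\}\log H=o(\log H)$, and the one-step program gives $\Phi\ge1/64$. For item 3, the exponential factor in (b) is $H^{-Cx^{-2/3}}=H^{-o(1)}$. For item 4 and large $H$, we have $S\ge32\log H$ and this factor is bounded below. Bounded $H$ is covered by $\Phi\ge1/64$. ∎
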